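# A Short Convergence Proof for Optimization with Stochastic Dominance Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic dominance lets a decision maker require that a random outcome be at least as good as a benchmark. The Light Stochastic Dominance Solver (light-SD) of Dai et al. (2023) handles such constraints by fitting a dual function to each mini-batch. With batches of size $N$ and $T$ steps, its error is $O(1/\sqrt N+1/\sqrt T)$. The original proof rests on Rademacher complexity. We give a short proof whose only statistical estimate is the variance of an average. It yields the whole theorem with explicit constants, removes the confidence term, and needs no bound on the outcomes or on the feasible set.

## 1 Introduction

A decision with a random outcome is poorly described by its mean. Stochastic dominance compares entire distributions, and Dentcheva and Ruszczyński (2003) introduced it as a constraint in optimization. Such a constraint consists of one inequality for every threshold in an interval $[a,b]$. The light-SD algorithm of Dai et al. (2023) finds the worst threshold on a mini-batch and takes a gradient step on the same batch. Their main theorem says that, for second-order dominance, this procedure approaches the global optimum of a surrogate objective. Reusing the batch makes the gradient biased, which raises a question:

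> *Can the **full** guarantee for light-SD be proved by an **elementary** argument?*

The original analysis controls the sampling error uniformly over the dual functions, at every iterate. It passes from a convex hull to its generators, quotes a Rademacher complexity estimate for ReLU functions, and applies a generalization theorem. That theorem in turn rests on symmetrization and McDiarmid's inequality, and it requires functions of bounded range (Mohri et al., 2018, Theorem 3.3).

In this paper we show that uniform convergence is unnecessary. As in the work of Levy et al. (2020) on robust optimization, only the *mean* of the batch objective matters. At the iterates, its bias has the favorable sign. At the optimum, we write the sampling error as its value at $a$ plus the integral of its slope. The first part has mean zero. The slope is a centered average of variables in $[-1,1]$, so its variance is at most $1/N$.

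Section 2 recalls the problem and the algorithm. Sections 3.1 and 3.2 give one lemma each, and Section 3.3 states the theorem. Section 4 discusses earlier work and Section 5 gives two examples. Complete proofs are in Appendix A.

## 2 Preliminaries

This section fixes the setting of Dai et al. (2023) and identifies what a proof must overcome.

### 2.1 Optimization with Stochastic Dominance Constraints

Write $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$. Given an objective $f$, a random outcome $g(z,\xi)$ and a benchmark $Y$, the second-order problem on $[a,b]$ is

$$
\max_{z\in\Omega} f(z)\quad\text{s.t.}\quad \mathbb E(\eta-g(z,\xi))_+\le \mathbb E(\eta-Y)_+\quad\text{for all }\eta\in[a,b].
$$

These expectations are taken to be finite for every $z$, so that the Lagrangian below is defined. We use no other moment condition.

### 2.2 Primal-Dual Formulation

**Dual functions.** Let $u_\eta(x)=-(\eta-x)_+$. The class $\bar{\mathcal U}_2$ consists of the mixtures $u=\int u_\eta\,dp(\eta)$, where $p$ is a probability measure on $[a,b]$. Each such $u$ is concave, with slopes in $[0,1]$. (The displayed definition of $\bar{\mathcal U}_2$ in Dai et al. omits the minus sign. Their basis functions and their concavity proof both use it.)

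For a batch of $N$ i.i.d. copies $(\xi_i,y_i)$ of $(\xi,Y)$, with any dependence allowed inside a pair, set

$$
L(z,u)=f(z)+\mathbb E\big[u(g(z,\xi))-u(Y)\big],\qquad
\hat L(z,u)=f(z)+\frac1N\sum_{i=1}^N\big[u(g(z,\xi_i))-u(y_i)\big].
$$

Let $\ell(z)$ and $\hat\ell(z)$ be their minima over $u\in\bar{\mathcal U}_2$. Both Lagrangians are $p$-averages of continuous functions of $\eta$, so

$$
\ell(z)=\min_{\eta\in[a,b]}L(z,u_\eta),\qquad \hat\ell(z)=\min_{\eta\in[a,b]}\hat L(z,u_\eta). \tag{1}
$$

**The algorithm.** Fix a starting point $z_1$ and stepsizes $\gamma_t>0$. At step $t$, light-SD draws a fresh batch, which defines $\hat L_t$ and $\hat\ell_t$. It picks $\hat u_t\in\arg\min_{u\in\bar{\mathcal U}_2}\hat L_t(z_t,u)$ and sets

$$
z_{t+1}=\Pi_Z(z_t+\gamma_tv_t),\qquad
v_t=\nabla f(z_t)+\frac1N\sum_{i=1}^N\hat u_t'\big(g(z_t,\xi_i)\big)\,\nabla_z g(z_t,\xi_i).
$$

Here $\Pi_Z$ is the Euclidean projection onto a closed convex set $Z$ containing $\Omega$ and $z_1$. The choice $Z=\mathbb R^d$ is Algorithm 1 of Dai et al. as printed. When $\Omega$ is closed and convex, $Z=\Omega$ keeps the iterates in $\Omega$. At a kink any supergradient may be used, and all choices are made measurably.

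**Assumptions.** On $Z$, the functions $f$ and $g(\cdot,\xi)$ are concave, with $\|\nabla f\|\le C_f$ and $\|\nabla_zg\|\le C_g$. Let $z^*$ maximize $\ell$ over $\Omega$, and put

$$
G=C_f+C_g,\qquad R=\|z_1-z^*\|,\qquad S=\sum_{t=1}^T\gamma_t,\qquad Q=\sum_{t=1}^T\gamma_t^2 .
$$

Two things separate this setting from ordinary stochastic gradient ascent:

- **i)** $\hat u_t$ depends on the batch, so $v_t$ is a *biased* estimate of a supergradient of $\ell$;
- **ii)** the minimum in (1) runs over a *continuum* of *unbounded* functions.

## 3 Convergence of the Light Stochastic Dominance Solver

We treat the two obstacles in turn and then combine the results.

### 3.1 Stochastic Approximation

Although $v_t$ is biased for $\ell$, it is an exact supergradient of $\hat\ell_t$. The usual telescoping argument therefore applies to the batch gaps

$$
\Delta_t=\hat\ell_t(z^*)-\hat\ell_t(z_t).
$$

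**Lemma 1.** *For every realization of the batches, $\sum_{t=1}^T\gamma_t\Delta_t\le\frac12(R^2+G^2Q)$.*

### 3.2 Dual Parametrization

To return from $\hat\ell$ to $\ell$, we use the identity

$$
(\eta-x)_+=(a-x)_+ +\int_a^\eta\mathbf 1\{x\le s\}\,ds,\qquad \eta\ge a. \tag{2}
$$

The first term is unbounded but does not involve $\eta$, so minimizing over $\eta$ cannot bias it. The second term involves only indicators.

**Lemma 2.** *For every fixed $z$,*

$$
\ell(z)-\frac{b-a}{2\sqrt N}\;\le\;\mathbb E\,\hat\ell(z)\;\le\;\ell(z).
$$

### 3.3 Theoretical Analysis

**Theorem 3.** *Under the assumptions of Section 2, $\ell$ is concave, and $\bar z_T=\frac1S\sum_{t=1}^T\gamma_tz_t$ satisfies*

$$
\mathbb E\big[\ell(z^*)-\ell(\bar z_T)\big]\;\le\; B:=\frac{b-a}{2\sqrt N}+\frac{R^2+G^2Q}{2S}.
$$

*In particular, for stepsizes of order $1/\sqrt T$, say $c_1\le\gamma_t\sqrt T\le c_2$ with $c_1>0$,*

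$$
\mathbb E\big[\ell(z^*)-\ell(\bar z_T)\big]\;\le\;\frac{b-a}{2\sqrt N}+\frac{R^2+c_2^2G^2}{2c_1\sqrt T}. \tag{3}
$$

The theorem of Dai et al. (2023, Section 3.3) asserts that $\ell$ is concave and that, with probability $1-\delta$, the same expectation is

$$
O\!\left(\frac{|a|+|b|+\sqrt{\log(1/\delta)}}{\sqrt N}+\frac1{\sqrt T}\right).
$$

Their stepsize condition $\gamma_t=O(1/\sqrt T)$ must be read as two-sided, since arbitrarily small steps make no progress. Inequality (3) has no exceptional event, and $b-a\le|a|+|b|$. It therefore gives their bound for every $\delta$. If $z_1$ is random and independent of the batches, (3) holds conditionally on $z_1$, and hence also with $\mathbb ER^2$ in place of $R^2$.

Appendices A.1–A.3 prove Theorem 3 from first principles. Table 1 compares the two arguments.

*Table 1: What each proof needs besides the telescoping step.*

| | Dai et al. (2023) | This paper |
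|---|---|---|
| Quantity estimated | $\sup_u\lvert\hat L-L\rvert$ | $\ell-\mathbb E\hat\ell$ |
| Where it is estimated | $z^*$ and every iterate | $z^*$ only |
| Tools | convex hull lemma, ReLU complexity, Rademacher generalization theorem | variance of an average |
| Bounded range | required by the last tool | not required |

One might also want a confidence statement about the random gap itself, with the expectation removed. This goes beyond the original statement, and follows by adding one standard concentration inequality (Appendix A.4).

**Proposition 4.** *With the stepsizes of (3) and any $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\ell(z^*)-\ell(\bar z_T)\le B+c_2\left(C_gG+\frac{b-a+C_gR}{c_1\sqrt T}\right)\sqrt{\frac{2\log(1/\delta)}{N}}.
$$

Like the original proof, these results concern exact minimization on each batch. We make no claim about the practical variant of Dai et al. that averages over all violated thresholds.

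## 4 Related Work

Each ingredient of the proof is known. The contribution is their combination through (2), which removes both empirical process theory and boundedness from this theorem.

**Stochastic dominance.** The algorithm, the rate and the concavity argument are due to Dai et al. (2023). Cen et al. (2024) study a related method for finding non-dominated solutions. Their analysis also uses the Rademacher complexity of the utility class, and it assumes a bounded second-order distribution function.

**Optimization with biased gradients.** The closest argument is that of Levy et al. (2020, Propositions 1 and 3). They view mini-batch gradients as unbiased for the expected batch objective, and then bound the bias of that objective. We follow this plan. Their bias estimates concern bounded losses and divergence-based uncertainty sets, and are proved differently. Lemma 1 is the standard subgradient estimate (Zinkevich, 2003; Nemirovski et al., 2009), which Dai et al. also use. The upper bound in Lemma 2 is the classical downward bias of a sample minimum (Mak et al., 1999). Proposition 4 follows the online-to-batch pattern of Cesa-Bianchi et al. (2004).

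**Empirical distributions on the line.** Integrating the pointwise standard deviation of an empirical distribution function is the classical way to bound its mean Kantorovich distance; see Bobkov and Ledoux (2019). Prashanth and Bhat (2022) use this distance to control empirical risk measures under tail or moment conditions. Subtracting the value of a process at one index is the usual first step of chaining. Here that subtraction confines the integral to $[a,b]$, so no tail condition arises.

## 5 Examples

Two small instances show why we estimate the bias, and how accurate the estimate is.

**The hypotheses do not bound the uniform error.** Let $g\equiv b$, and let $Y$ equal $a$ or $a-2m$ with equal probability. For every $u\in\bar{\mathcal U}_2$,

$$
\hat L(z,u)-L(z,u)=\mathbb EY-\frac1N\sum_i y_i ,
$$

which is $m$ times an average of $N$ random signs. Since $m$ is arbitrary, $\mathbb E\sup_u|\hat L-L|$ has no bound in terms of $a,b,C_f,C_g$ and $N$. A proof through this quantity thus needs a further assumption. The bias in this example is zero.

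**Lemma 2 is sharp.** Let $(g(z,\xi),Y)$ equal $(a,b)$ or $(b,a)$ with equal probability. Then $\hat L(z,u_\eta)=f(z)+(\eta-a)\bar\varepsilon$, where $\bar\varepsilon$ is an average of $N$ random signs. Hence

$$
\ell(z)-\mathbb E\hat\ell(z)=\tfrac12(b-a)\,\mathbb E|\bar\varepsilon|.
$$

This attains the bound at $N=1$, and is asymptotic to $(b-a)/\sqrt{2\pi N}$.

## 6 Conclusion

The convergence theorem for light-SD follows from a telescoping sum and a variance computation. Sampling noise below the threshold $a$ shifts all dual values equally and averages out. The remaining noise lives on $[a,b]$ and costs at most $(b-a)/(2\sqrt N)$.

## Appendix A: Details of Proofs

### A.1 Proof for Lemma 1

The function $\hat u_t$ is concave with slopes in $[0,1]$, and $f$ and $g$ are concave. So $v_t$ is a supergradient of $\hat L_t(\cdot,\hat u_t)$ at $z_t$, and $\|v_t\|\le G$. Since $\hat u_t$ is a minimizer at $z_t$ and a candidate at $z^*$,

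$$
\Delta_t\le\hat L_t(z^*,\hat u_t)-\hat L_t(z_t,\hat u_t)\le\langle v_t,z^*-z_t\rangle .
$$

Projection onto $Z$ does not increase the distance to $z^*$. Therefore

$$
\|z_{t+1}-z^*\|^2\le\|z_t+\gamma_tv_t-z^*\|^2\le\|z_t-z^*\|^2-2\gamma_t\Delta_t+\gamma_t^2G^2 .
$$

Summing over $t$ proves the lemma. ∎

### A.2 Proof for Lemma 2

For each $\eta$ we have $\mathbb E\hat\ell(z)\le\mathbb E\hat L(z,u_\eta)=L(z,u_\eta)$. Minimizing over $\eta$ gives the upper bound.

For the lower bound, let $e(\eta)=\hat L(z,u_\eta)-L(z,u_\eta)$. By (2) and Fubini's theorem, $e(\eta)=e(a)+\int_a^\eta W(s)\,ds$, where

$$
W(s)=\frac1N\sum_{i=1}^N\big(I_i(s)-\mathbb EI_i(s)\big),\qquad I_i(s)=\mathbf 1\{y_i\le s\}-\mathbf 1\{g(z,\xi_i)\le s\}.
$$

By (1),

$$
\hat\ell(z)\;\ge\;\ell(z)+\min_{\eta\in[a,b]} e(\eta)\;\ge\;\ell(z)+e(a)-\int_a^bW(s)_-\,ds. \tag{4}
$$

The $I_i(s)$ are i.i.d. and lie in $[-1,1]$, so $W(s)$ has mean zero and variance at most $1/N$. Thus

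$$
\mathbb E[W(s)_-]=\tfrac12\,\mathbb E|W(s)|\le\frac1{2\sqrt N}.
$$

Since $\mathbb Ee(a)=0$, taking expectations in (4) finishes the proof. ∎

### A.3 Proof for Theorem 3

**Concavity.** The function $u_\eta(g(z,\xi))=\min\{0,\,g(z,\xi)-\eta\}$ is concave in $z$. Sums, expectations and minima preserve concavity, so $\ell$ is concave by (1).

**Global convergence.** The functions $\ell$ and $\hat\ell_t$ are $G$-Lipschitz and $\|z_t-z^*\|\le R+GS$, so all the gaps below are bounded. Let $\mathbb E_t$ denote expectation given the first $t-1$ batches. These determine $z_t$ and are independent of batch $t$. The lower bound of Lemma 2 at $z^*$ and its upper bound at $z_t$ give

$$
\ell(z^*)-\ell(z_t)\le\frac{b-a}{2\sqrt N}+\mathbb E_t\Delta_t .
$$

Averaging with weights $\gamma_t/S$ and using the concavity of $\ell$, we get

$$
\ell(z^*)-\ell(\bar z_T)\le\frac{b-a}{2\sqrt N}+\frac1S\sum_{t=1}^T\gamma_t\,\mathbb E_t\Delta_t . \tag{5}
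$$

Taking expectations and applying Lemma 1 gives the bound $B$. Inequality (3) follows from $S\ge c_1\sqrt T$ and $Q\le c_2^2$. ∎

**Remark (Adding the zero dual function):** An appendix remark of Dai et al. also admits $u=0$. This replaces $\ell$ by $\min\{f,\ell\}$ and $\hat\ell$ by $\min\{f,\hat\ell\}$. Concavity, Lemma 1 and the upper bound of Lemma 2 are unaffected. The outer inequality in (4) holds with $-e(a)_-$ in place of $e(a)$. So Theorem 3 holds with $b-a+\sigma$ in place of $b-a$, where

$$
\sigma^2=\operatorname{Var}\big[(a-Y)_+-(a-g(z^*,\xi))_+\big].
$$

In particular, the bound is unchanged when $Y$ and $g(z^*,\xi)$ are at least $a$.

### A.4 Proof for Proposition 4

We use the exponential form of the bounded differences inequality (McDiarmid, 1989; Boucheron et al., 2013, proof of Theorem 6.2). It states that if a function $H$ of $N$ independent variables changes by at most $c$ when any one variable is replaced, then

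$$
\mathbb E\exp\big(\theta(H-\mathbb EH)\big)\le\exp(\theta^2Nc^2/8)\qquad\text{for all real }\theta.
$$

By (5) and Lemma 1,

$$
\ell(z^*)-\ell(\bar z_T)\le B+\frac MS,\qquad M=\sum_{t=1}^T\gamma_t(\mathbb E_t\Delta_t-\Delta_t).
$$

Fix the first $t-1$ batches and replace one pair in batch $t$. This adds to $\hat L_t(z,u_\eta)$ a function $h(z,\eta)$ that is $(2/N)$-Lipschitz in $\eta$ and $(2C_g/N)$-Lipschitz in $z$. The change in $\hat\ell_t(z)$ lies between $\min_\eta h(z,\eta)$ and $\max_\eta h(z,\eta)$. Hence $\Delta_t$ changes by at most

$$
\max_{\eta,\eta'\in[a,b]}\big|h(z^*,\eta)-h(z_t,\eta')\big|\le\frac{2K}N,\qquad K=b-a+C_g(R+GS).
$$

Applying the cited inequality conditionally for $t=T,\dots,1$ gives

$$
\mathbb E\exp(\theta M)\le\exp\big(\theta^2K^2Q/(2N)\big).
$$

By Markov's inequality, optimized over $\theta>0$, we have $M\le K\sqrt{2Q\log(1/\delta)/N}$ with probability at least $1-\delta$. Divide by $S$ and use $S\ge c_1\sqrt T$ and $Q\le c_2^2$. ∎
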